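# Pooling cut points in Kullback-Leibler discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous variable with a discrete parent can be discretized by letting each parent state propose cut points and selecting $h$ common bins from the pooled proposals. We determine how much this costs in the worst case, relative to the best $h$ common bins, under Kullback-Leibler loss on a grid of $n$ equal cells. For fixed $h\ge2$, pooling the individually optimal cut points loses a factor of order $\log n$, and it can be worse than ignoring the parent by the same factor. We then consider all deterministic rules by which a state proposes points from its own conditional density alone. For fixed $h\ge 2$ and $k(h-1)$ proposals per state, $k\geq1$, the best attainable factor has order $(\log n)^{1/(k+1)}$. For $2\le h\le\sqrt n$ and large $n$, order $h\log\log n$ proposals are necessary and sufficient for any fixed factor greater than one.

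**JEL Classification:** C100, C180.

**Keywords:** Discretization, Kullback-Leibler divergence, Bayesian networks, composable coresets.

## 1 Introduction

A Bayesian network describes each variable through its distribution given its parents. When a continuous variable $Y$ is discretized, one set of bins has to serve every configuration of the parents, although the conditional distributions may call for different bins. Criteria that take the network into account go back to Friedman and Goldszmidt (1996) and Monti and Cooper (1998).

Marella, Mezzini and Vicard (2015), henceforth MMV, treat a discrete parent $X$ by pooling. They find the Kullback-Leibler (KL) optimal bins for each state of $X$, and then search for the common bins among the cut points so obtained. Their inequality (4) asserts that the outcome is at least as good as discretizing the marginal density of $Y$, and their simulations agree with this.

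The common optimum can also be computed by dynamic programming over the whole grid (Bellman (1961)), or approximated more quickly (Guha et al. (2006); Tatti (2019)). These methods use all the states together. Pooling raises a different question. *How many cut points must a state propose, knowing nothing about the other states, for the pool to contain a good common discretization?*

In the terminology of Indyk et al. (2014), we are asking for a composable coreset of cut points. The closest results concern other losses. For Euclidean error, Terzi and Tsaparas (2006) obtain a factor 3 by optimizing consecutive pieces of a sequence separately and combining the results, and Rosman et al. (2014) construct $(1+\varepsilon)$-coresets for segmentation. Balcan et al. (2012) pool quantiles to learn a union of intervals with additive classification error. Coresets for Bregman clustering such as those of Lucic et al. (2016) assume that the divergence is comparable to a quadratic form, which fails for KL near zero density. We know of no earlier relative error bound, upper or lower, for pooling under KL loss.

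In this paper the initial grid has $n$ equal cells and $h\ge 2$ bins are wanted. Proposals are made by a deterministic rule that sees one conditional density. We prove the following.

* For fixed $h$, the worst-case ratio of the MMV procedure has order $\log n$. Their inequality (4) can fail by a factor of that order.
* For fixed $h$ and $K\ge h-1$ proposals per state, the optimal ratio has order $(\log n)^{1/(k+1)}$, where $k=\lfloor K/(h-1)\rfloor$. Thus, with no more proposals than MMV use, the ratio drops to $\sqrt{\log n}$ if the states move their proposals away from their own optima.
* For $h\le\sqrt n$ and large $n$, any fixed ratio greater than one requires, and is attained with, order $h\log\log n$ proposals.

The upper bounds hold for any number of states and the lower bounds use only two.

Section 2 sets out the problem, analyzes the MMV procedure and gives two better rules. Section 3 proves lower bounds for all rules. Open questions are collected in Section 4.

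## 2 Pooled discretization and three proposal rules

Let $X$ have states $t=1,\dots,T$ with probabilities $p(t)$. The conditional densities $f_t$ of $Y$ live on $[0,n)$ and are constant on the unit cells $[i,i+1)$. Throughout, $2\le h\le n$ and logarithms are natural. A *discretization sequence* $\beta$ is a subset of $\{1,\dots,n-1\}$. Its elements, the *cut points*, divide $[0,n)$ into *bins*.

For a nonnegative step function $f$ and a union of cells $G$, write $f(G)=\int_Gf$ and $f_G=f(G)/|G|$. Let $f_\beta$ equal $f_I$ on each bin $I$ of $\beta$. Put

$$d(x,c)=x\log\frac xc-x+c,\qquad e(x,c)=(\sqrt x-\sqrt c)^2,$$

with $d(0,c)=c$, and

$$L_f(G)=\int_Gd(f,f_G),\qquad D_f(\beta)=\sum_{I\text{ bin of }\beta}L_f(I).$$

The KL divergence between the joint density and its discretization is

$$KL(\beta)=\sum_tp(t)D_{f_t}(\beta).$$

Let $\mathrm{OPT}$ be its minimum over sequences with at most $h$ bins. From

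$$\int_Gd(f,c)=L_f(G)+|G|\,d(f_G,c)\tag{1}$$

we get $L_f(G)=\min_c\int_Gd(f,c)$. Hence $L_f$ is monotone in $G$ and superadditive on disjoint sets. It is also homogeneous of degree one in $f$. We shall often use $e(x,z)\le2e(x,y)+2e(y,z)$ and its special case $x\le 2y+2e(x,y)$.

We consider procedures of the following form.

**Step 1** Fix the grid and the densities $f_t$.

**Step 2** Apply a *rule* to each $f_t$, obtaining at most $K$ cut points. The rule is a deterministic function of $f_t$, $n$ and $h$.

**Step 3** Form the union $U$ of the proposals, and minimize $KL(\beta)$ over the sequences $\beta\subseteq U$ with at most $h$ bins.

The MMV rule proposes a minimizer $\beta^t$ of $D_{f_t}$ among sequences with at most $h$ bins. Let $\rho(n,h,K)$ be the infimum of the $C\ge1$ for which some rule guarantees loss at most $C\cdot\mathrm{OPT}$, for all $T$, $p$ and $f_1,\dots,f_T$. Define $\rho_r(n,h,K)$ in the same way when Step 3 may use $h+r$ bins, while $\mathrm{OPT}$ still refers to $h$ bins. A single density with $h-1$ jumps shows that $\rho=\infty$ for $K<h-1$.

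We need two lemmas. Part (i) of the first is a standard comparison of KL and Hellinger losses (see Birgé and Massart (1998)).

**Lemma 1.** *Let $x,m\ge0$ and $c>0$, with $x=0$ if $m=0$. Then:*

(i) $e(x,c)\le d(x,c)\le(3+\log_+(x/c))\,e(x,c)$;

(ii) $d(x,c)\le2d(x,m)+9e(m,c)+x\log_+(m/4c)$;

(iii) *if $m\ge4c$, then* $x\log(m/c)\le d(x,c)+3e(m,c)$;

(iv) *if $0<m\le4c$ and $0<\delta\le1$, then* $|(x-m)\log(m/c)|\le d(x,m)/\delta+12\delta\, e(m,c)$.

*Proof.* (i) Write $x=u^2c$, so that $d(x,c)=c(2u^2\log u-u^2+1)$. The bounds $1-1/u\le\log u\le u-1$ give $e\le d\le(1+2u)e$. This settles the lower bound, and the upper bound for $u\le1$. For $u\ge1$, the function $(2+2\log u)(u-1)^2-d/c$ vanishes at $1$ together with its derivative, and its second derivative is $6-4/u-2/u^2\ge0$.

For the other parts we use, for $m>0$ and real $\lambda$,

$$\lambda x\le d(x,m)+m(\exp\lambda-1),\tag{2}$$

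which restates $d(x,m\exp\lambda)\ge0$.

(ii) The case $m=0$ is immediate. Otherwise put $c'=\max(c,m/4)$. Then

$$d(x,c)\le d(x,m)+x\log(m/c')-m+c'+x\log_+(m/4c).$$

By (2), the first four terms total at most $2d(x,m)+(m-c')^2/c'$. Also $(m-c')^2/c'\le9e(m,c')\le9e(m,c)$.

(iii) By (2) with $c$ in place of $m$, the left side is at most $d(x,c)+m-c$. For $m\ge4c$ we have $m-c\le3e(m,c)$.

(iv) Put $\lambda=|\log(m/c)|$. Apply (2) at $\pm\delta\lambda$ and compare power series to get

$$\delta\lambda|x-m|\le d(x,m)+\delta^2m(\exp\lambda-1-\lambda).$$

The quantity $m(\exp\lambda-1-\lambda)$ equals $d(m,c)$ if $m\le c$, and $(m/c)d(c,m)$ otherwise. By (i), it is at most $12e(m,c)$. □

Call the bins of $U$ *atoms*, and define

$$\langle F(y,z)\rangle=\sum_{C\text{ atom}}\frac1{|C|}\int_C\int_CF(y,z)\,dy\,dz.$$

The next lemma is a probabilistic form of the concavity argument in Theorem 1 of MMV.

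**Lemma 2.** *Given $\beta$ and $U$, there is a random $\beta'\subseteq U$, with no more bins than $\beta$, that has the following property. For every $q\ge0$ constant on the bins of $\beta$, there is a random $q'$ constant on the bins of $\beta'$ such that*

$$\mathbb E\int F(f,q')=\langle F(f(y),q(z))\rangle$$

*for all $f$ and all $F\ge0$. In particular $\mathbb E D_f(\beta')\le\langle d(f(y),q(z))\rangle$.*

*Proof.* Draw $z_C$ uniformly from each atom $C$, and label $C$ with the bin of $\beta$ containing $z_C$. The labels are ordered from left to right, so the atoms with a given label form an interval. These intervals define $\beta'$. Take $q'=q(z_C)$ on $C$. The last claim follows from (1). □

The law of $\beta'$ does not depend on the state. To prove a ratio $\Gamma$ it is therefore enough to fix one density $f$, a set $U$ containing its proposals and a sequence $\beta$ with at most $h$ bins, and to show that $\mathbb ED_f(\beta')\le \Gamma D_f(\beta)$. In the upper bounds below, $g$ is the optimal histogram of $f$ with at most $h$ bins, and

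$$B=\int d(f,g)\ \le\ D=D_f(\beta).$$

### 2.1 Proposing the individual optima

Let $\beta_m$ be the optimal sequence with at most $h$ bins for the marginal density of $Y$.

**Theorem 3.** *Let $U=\bigcup_t\beta^t$.*

(a) *Step 3 has loss at most $18(3+\log n)\,\mathrm{OPT}$.*

(b) *If Step 3 may use $2h-1$ bins, its loss is at most $2\,\mathrm{OPT}$.*

(c) *Let $n=2\nu+h-2$, with $\nu$ larger than an absolute constant. There is an instance with $T=2$ in which every $\beta\subseteq U$ with at most $h$ bins satisfies*

$$KL(\beta)\ge\tfrac13(\log\nu)\,KL(\beta_m)>0.$$

*Proof.* (a) We pass through the Hellinger loss, as Chaudhuri and McGregor (2008) do for clustering. Take $q=f_\beta$. Since $g$ is constant on atoms, for $y,z$ in one atom we have

$$e(f(y),q(z))\le3\,[e(f(y),g(y))+e(g(z),f(z))+e(f(z),q(z))].$$

Hence $\langle e(f(y),q(z))\rangle\le9D$.

On any bin $I$ we have $f\le nf_I$, so $L_f(I)\le(3+\log n)\int_Ie(f,f_I)$. If $s$ is the mean of $\sqrt f$ on $I$, then $s\le\sqrt{f_I}$ and

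$$\int_Ie(f,f_I)=2|I|\big(f_I-s\sqrt{f_I}\big)\le2|I|(f_I-s^2)=2\min_c\int_Ie(f,c).$$

Now apply Lemma 2 with $F=e$.

(b) Replace each cut point of $\beta$ that is not in $U$ by the two ends of its atom. Each resulting bin is an atom or lies within a bin of $\beta$. The loss for $f$ is therefore at most $D_f(U)+D_f(\beta)\le2D$.

(c) First let $h=2$, and translate the domain to $[-\nu,\nu)$. Put $\theta=1/\log\nu$. Let $\varphi_1$ equal $1$ on $[-\nu,0)$, $\theta$ on $[0,1)$ and $0$ on $[1,\nu)$. Let $\varphi_2$ be its mirror image, and take the joint density proportional to $(2\varphi_1,\varphi_2)$.

For $\varphi_1$, the cut at $0$ costs $\theta\log\nu=1$. A cut further left, or no cut, costs at least as much. The cut at $1$ costs at most $d(\theta,1)<1$. A cut further right costs strictly more than the cut at $1$, since it adds empty cells to the left bin. So $U=\{-1,1\}$.

With the cut at $-1$, or with no cut, one bin contains a cell where $\varphi_1=1$ and $\nu-1$ cells where $\varphi_1=0$. This costs $\varphi_1$ at least $\log\nu$. Symmetrically, the cut at $1$ costs $\varphi_2$ at least $\log\nu$. Before normalization, Step 3 thus loses at least $\log\nu$, whereas the cut at $0$ loses $3$.

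The marginal takes the successive values $2,\ 2+\theta,\ 1+2\theta,\ 1$, up to normalization. Its loss with the cut at $0$ tends to zero as $\nu\to\infty$. Any other choice leaves the two central cells in one bin, at a loss bounded away from zero. Hence $\beta_m=\{0\}$ for large $\nu$.

For $h>2$, prepend $h-2$ cells on which both functions take the values $\Gamma^{h-2},\dots,\Gamma$. For large $\Gamma$, all the optimizations above must spend $h-2$ cut points isolating these cells, and the argument is unchanged. □

Part (c) shows that the inequality $KL(\beta)\le KL(\beta_m)$ in (4) of MMV does not hold in general, however $\beta$ is selected from the pool.

### 2.2 Proposing $k$ points for each jump

In the last example, the logarithm appears because mass is moved into a nearly empty bin. The following rule guards against this by placing proposals on the denser side of each jump, at geometrically increasing masses.

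Fix $k\ge1$ and put $R=(\log2n)^{1/(k+1)}$. Call a grid point an *ascent* if $g$ jumps up there, and a *descent* if $g$ jumps down. For an ascent $s$, let $s^+$ be the next ascent, or $n$ if there is none, and put

$$W_s=\int_s^{s^+}d(f,g).$$

For $j=1,\dots,k$, propose

$$s_j=\max\big\{x\in\{s,\dots,s^+\}:\ f([s,x))\le W_sR^{\,j-k-1}\big\}.\tag{3}$$

Treat descents by reflection. The points $0$ and $n$ are always available as ends of atoms and are not counted.

**Theorem 4.** *For all $k\ge1$, this rule gives*

$$\rho(n,h,k(h-1))\le600\,(\log2n)^{1/(k+1)}.$$

*Proof.* Let $Z$ be the union of the intervals $[s,s_1)$ and of their counterparts for descents. The intervals $[s,s^+)$ are disjoint, and so are their counterparts. Thus

$$f(Z)\le2BR^{-k},\qquad g(Z)\le2f(Z)+2B\le6B.\tag{4}$$

If an ascent $s$ is interior to an atom $[u,v)$, then $s_1\ge v$, so $[s,v)\subseteq Z$. Together with the reflected statement, this gives

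$$y,z\text{ in one atom and }g(y)>g(z)\quad\Longrightarrow\quad y\in Z.\tag{5}$$

Fix $\Delta>D$. On each bin $I$ of $\beta$, let $q$ take the value

$$q_I=\max\{f_I,\ \min\nolimits_Ig,\ \Delta/n\}.$$

We have $\int e(g,f_\beta)\le2B+2D\le4\Delta$. Pointwise, $e(g,q)\le e(g,f_\beta)+\Delta/n$, so $\int e(g,q)\le5\Delta$. By (4) and (5), $\langle e(g(y),g(z))\rangle\le2g(Z)\le12\Delta$. Therefore

$$\langle e(g(y),q(z))\rangle\le34\Delta.$$

Since $q\ge f_\beta$, Lemma 1(iii) gives

$$\Phi:=\int f\log_+\frac g{4q}\le D+3\int e(g,f_\beta)\le13\Delta.$$

Lemma 1(ii), with $m=g(y)$, now yields

$$\langle d(f(y),q(z))\rangle\le308\Delta+\Big\langle f(y)\log_+\frac{g(y)}{4q(z)}\Big\rangle.\tag{6}$$

For $y\in Z$ we have $g(y)\le g(Z)\le6\Delta$, so the logarithm is at most $\log2n=R^{k+1}$. By (4), such $y$ contribute at most $2R\Delta$ to the last term.

For an atom $C$, put $C^\circ=C\setminus Z$ and $m=\min_Cg$. By (5), $g=m$ on $C^\circ$. The remaining contribution is the sum, over atoms $C$ and bins $I$, of

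$$\frac{|C\cap I|}{|C|}\,f(C^\circ)\log_+\frac m{4q_I}.\tag{7}$$

The pairs with $C\subseteq I$ contribute at most $\Phi$ in total. In any other nonzero term, an end of $I$ is interior to $C$, so there are at most two such terms for each $I$.

Consider one of them, with $C=[u,v)$. Since $m>4q_I$, the bin $I$ contains a point $w$ with $g(w)<m$. This point lies outside $C$, and by reflection we may assume $w<u$. The right end $b$ of $I$ then satisfies $u<b<v$.

Let $s$ be the last ascent not exceeding $u$. It exists and $s>w$, because $g(w)<g(u)$. As $g$ has no ascent in $(s,u]$, we have $g\ge m$ on $P=[s,b)\subseteq I$. We claim that

$$\frac{b-u}{v-u}\,f(C^\circ)\le10R\,f(P).\tag{8}$$

Note that $C^\circ\subseteq[s,s^+)$: either $s^+\ge v$, or $s^+$ is interior to $C$ and $[s^+,v)\subseteq Z$. If $s^+\le b$, then $C^\circ\subseteq P$ and (8) holds.

Suppose $b<s^+$. We have $s_1\le u$, since otherwise $C\subseteq Z$. Let $j$ be the largest index with $s_j\le u$. As $s_j<b$, definition (3) gives $f(P)>W_sR^{j-k-1}$. We distinguish two cases.

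(i) If $j<k$, then $s_{j+1}\ge v$, and $f(C)\le W_sR^{j-k}<Rf(P)$.

(ii) If $j=k$, then $W_s<Rf(P)$. From $f(C^\circ)\le2m|C|+2W_s$, the left side of (8) is at most

$$2m(b-u)+2W_s\le2g(P)+2W_s\le4f(P)+6W_s\le10Rf(P).$$

This proves (8). Since $g\ge m$ on $P$, the term (7) is at most $10R\int_If\log_+(g/4q)$. The right side of (6) is consequently at most

$$308\Delta+2R\Delta+(1+20R)\,13\Delta\le600R\Delta.$$

Apply Lemma 2 and let $\Delta\downarrow D$. □

### 2.3 Approaching the optimum

To obtain a ratio close to one, we first divide the domain into blocks of small loss, as in the balanced partitions of Rosman et al. (2014). We then place geometric proposals at both ends of each block.

**Theorem 5.** *For $0<\varepsilon\le1$, we have $\rho(n,h,K)\le1+\varepsilon$ for some*

$$K=O\Big(\frac h{\varepsilon^3}\log\frac{\log4n}\varepsilon\Big),$$

*with an absolute implied constant.*

*Proof.* If $B=0$, propose the jumps of $f$. Then $f$ is constant on atoms, and Lemma 2 with $q=f_\beta$ gives ratio one. Otherwise put

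$$\delta=\varepsilon/325,\qquad \eta=\delta^2B/h,\qquad \Lambda=\log4n.$$

Proceeding from the left, divide $[0,n)$ into longest possible blocks $J$ with $L_f(J)\le\eta$. Group consecutive blocks into disjoint pairs. Each pair has loss greater than $\eta$. At most $h-1$ pairs have a jump of $g$ in their interior, and by superadditivity there are at most $B/\eta$ others. So there are at most $4h/\delta^2$ blocks.

Let $\tau_j=(1+\delta)^j\eta/\Lambda$ for $j=0,\dots,j^*$, where $j^*$ is the first index with $\tau_{j^*}\ge\eta/\delta^2$. In each block $J=[s,s')$, propose the two ends, the points

$$x_j=\max\{x\in\{s,\dots,s'\}:f([s,x))\le\tau_j\},$$

and the corresponding points measured from the right end. This gives the stated value of $K$.

For a bin $I$ of $\beta$, put $q_I=f_J$ if $I$ lies in a block $J$, and $q_I=f_I+\eta/n$ otherwise. In both cases $\int_Id(f,q)\le L_f(I)+\eta$. Hence

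$$D':=\int d(f,q)\le(1+\delta^2)D.$$

Let $C=[u,v)$ be an atom, $J=[s,s')$ its block and $m=f_J$. If $m=0$, then $C$ contributes nothing to $\langle d(f(y),q(z))\rangle-D'$. If $m>0$, expanding $d$ shows that it contributes the sum over bins $I$ of $\chi\lambda$, where

$$\chi=f_C|C\cap I|-f(C\cap I),\qquad\lambda=\log(m/q_I).$$

Such a term vanishes if $C\cap I$ is empty, if $C\subseteq I$, or if $I\subseteq J$. At most two terms remain for each $I$. For each of them we may assume, by reflection, that $P=I\cap J=[s,b)$ with $u<b<v$. Put $D_P=\int_Pd(f,q)$, and note that

$$|P|\,e(m,q_I)\le2\eta+2D_P,\qquad |C|\,d(f_C,m)\le\int_Cd(f,m)\le\eta.$$

We show that

$$\chi\lambda\le50\eta/\delta+56\delta D_P.\tag{9}$$

If $m\le4q_I$, apply Lemma 1(iv) to $x=f_C$ and to $x=f(y)$, and integrate over $[u,b)$. This gives $\chi\lambda\le2\eta/\delta+48\delta(\eta+D_P)$, which implies (9).

If $m>4q_I$, put $F=f(P)$. Then $\lambda>0$, and Lemma 1(iii) gives $F\lambda\le7D_P+6\eta$. Whenever $F\le\tau_j$ we have $b\le x_j$, hence $v\le x_j$ and

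$$\chi\le f([b,v))\le\tau_j-F.$$

There are three cases.

(i) $F\le\tau_0$. Then $\chi\le\eta/\Lambda$ and $m\le2f(C)+2\eta\le4\eta$. Since $q_I\ge\eta/n$, we get $\lambda\le\Lambda$ and $\chi\lambda\le\eta$.

(ii) $\tau_{j-1}<F\le\tau_j$ for some $j\ge1$. Then $\chi\le\delta F$.

(iii) $F>\tau_{j^*}\ge\eta/\delta^2$. Both $\sqrt{f([u,b))}$ and $\sqrt{f_C(b-u)}$ lie within $\sqrt\eta$ of $\sqrt{m(b-u)}$. For the first this is the triangle inequality in $L^2([u,b))$, and for the second it follows from $|C|e(f_C,m)\le\eta$. Hence $\chi\le4\sqrt{\eta F}+4\eta\le8\delta F$.

In all three cases $\chi\lambda\le\eta+8\delta(7D_P+6\eta)$, and (9) follows. Summing,

$$\langle d(f(y),q(z))\rangle\le(1+112\delta)D'+100h\eta/\delta\le(1+325\delta)D.$$

Lemma 2 completes the proof. □

## 3 A worst-case study

We now bound all rules from below. The test densities have $h$ plateaus, separated by windows that contain small masses of geometrically increasing sizes. A rule with few proposals must overlook some of these masses. The difficulty is to make two states overlook the same location from opposite sides, while they still agree on good locations for all the other cut points.

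Fix a rule with $K$ proposals and put $H=h-1$. Choose integers $A,\ell\ge2$. Choose also a set $\mathcal A$ of at least two *words* $a=(a_0,\dots,a_H)$, with letters in $\{0,\dots,A-1\}$ and adjacent letters distinct. Put

$$M=\ell|\mathcal A|,\qquad N=\Big\lfloor\Big(\frac n{4H}\Big)^{1/(A-1)}\Big\rfloor,\qquad R=\Big(\frac{\log N}M\Big)^{1/\ell}.$$

Until the end of Lemma 7, assume $R\ge2$. Then $\log N\ge4M\ge16$ and $4M^2\le N$. With $Q=N^{A-1}$, define centres and disjoint *regions* by

$$c_i=(4i-2)Q,\qquad E_i=[c_i-2Q,\ c_i+2Q),\qquad i=1,\dots,H.$$

For a word $a$, put

$$w_i=N^{\min(a_{i-1},a_i)},\qquad v^a_i=2w_i\operatorname{sign}(a_{i-1}-a_i).$$

Call $x\in\mathbb Z^H$ *admissible* if $|x_i-c_i|\le2M^2N^{A-2}$ for all $i$. Given $a$, an admissible $x$, and integers $0\le\xi_0<\dots<\xi_{\ell-1}<M$, define a *test function* $\varphi$ as follows.

* If $v_i^a>0$, the $i$th *window* is $[x_i,x_i+2Mw_i)$, and its $j$th *marker* is $[x_i+2\xi_jw_i,\ x_i+(2\xi_j+1)w_i)$. If $v_i^a<0$, reflect these intervals about $x_i$.
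* On the $j$th marker, $\varphi=\mu_j/w_i$, where $\mu_j=R^{j+1-\ell}$. Elsewhere in the windows, $\varphi=0$.
* On the $h$ stretches outside the windows, $\varphi$ takes the successive values $N^{-a_0},\dots,N^{-a_H}$.

Window $i$ lies within distance $Q$ of $c_i$. So $E_i$ contains a plateau of length at least $Q\ge Nw_i$ on each side of the window. One plateau has height $1/w_i$ and the other has height at most $1/(Nw_i)$. The marker masses increase from the low side to the high side, and $x_i+\xi_jv_i^a$ is the end of marker $j$ that faces the low side. Note that

$$\mu_j\log N=MR^{j+1}.\tag{10}$$

Apply the rule to the density proportional to $\varphi$. Say that $(i,j)$ is *hit* if a proposal lies at distance less than $w_i$ from $x_i+\xi_jv_i^a$. A proposal hits at most one pair. Hence, for some $j$, at most $K/\ell$ of the pairs $(i,j)$ are hit. For any such $j$, we call the vector $x+\xi_jv^a$ *exposed for $a$*, with *witness* $(\varphi,j)$.

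**Lemma 6.** *Some $z\in\mathbb Z^H$ is exposed for every $a\in\mathcal A$.*

*Proof.* Take $z=c+\sum_a\zeta_av^a$, where the $\zeta_a$ are independent and uniform on $\{0,\dots,M-1\}$. Fix $a$ and condition on the other coefficients. Then $z=x+\zeta_av^a$ with $x$ fixed and admissible.

At most $\ell-1$ values of $\zeta_a$ give a vector that is not exposed for $a$. Otherwise we could take $\ell$ such values as $\xi_0,\dots,\xi_{\ell-1}$, and the resulting test function would expose one of them. So $z$ fails for $a$ with probability at most $(\ell-1)/M<1/|\mathcal A|$. A union bound finishes the proof. □

Fix such a $z$, and a witness $(\varphi_a,j_a)$ for each word. Call an index $i$ *contested* by $a$ and $a'$ if

$$(a_{i-1},a_i)=(a'_i,a'_{i-1}),$$

the pair $(i,j_a)$ is not hit for $\varphi_a$, and the pair $(i,j_{a'})$ is not hit for $\varphi_{a'}$.

**Lemma 7.** *Suppose two words contest $\kappa>r\ge0$ indices. There is an instance with two states in which every sequence drawn from the pool and having at most $h+r$ bins has positive loss, at least*

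$$\frac{(\kappa-r)R}{32AH}\,\mathrm{OPT}.$$

*Proof.* Put $F_a=\varphi_a/(MR^{j_a})$, and take the joint density proportional to $(F_a,F_{a'})$. The two conditional densities are the normalized witnesses. Up to a common factor, the loss of $\beta$ is $D_{F_a}(\beta)+D_{F_{a'}}(\beta)$.

We first bound the loss of the sequence $z$. Write $\varphi=\varphi_a$ and $j=j_a$. Approximate $\varphi$ on each bin of $z$ by the corresponding plateau height, so that only the windows contribute. In window $i$, the integrand is at most $1/w_i$ on the high side of $z_i$. On the low side it is at most $1/w_i+(A-1)\varphi\log N$. The low side contains exactly the markers $0,\dots,j-1$. By (10), the window contributes at most

$$2M+(A-1)M\sum_{j'<j}R^{j'+1}\le2AMR^j.$$

Thus $D_{F_a}(z)\le2AH$, and likewise for $a'$. The optimal unnormalized loss is at most $4AH$.

Next, suppose an interval $I$ contains marker $j$ of window $i$ and the low plateau of $E_i$. We claim that

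$$L_{F_a}(I)\ge R/4.\tag{11}$$

Put $\omega=\frac14\log N$. By (10), $\mu_j\ge1/\omega$, so $\log\mu_j\ge1-\omega$. If $\varphi_I\le1/(w_i\sqrt N)$, the marker contributes to $L_\varphi(I)$ at least

$$\mu_j(\log\mu_j+2\omega-1)\ge\mu_j\omega.$$

Otherwise $\varphi\le\varphi_I/4$ on the low plateau. By Lemma 1(i), that plateau contributes at least $Nw_i\varphi_I/4\ge\sqrt N/4\ge\mu_j\omega$. In both cases, (10) gives (11).

Now let $\beta$ be drawn from the pool, with at most $H+r$ cut points. Call a region *bad* if it has no interior cut point, or if it is contested and has exactly one.

In a contested region, one witness has the marker $[z_i,z_i+w_i)$ and its low plateau on the left. The other has the marker $[z_i-w_i,z_i)$ and its low plateau on the right. The pool has no point in $(z_i-w_i,z_i+w_i)$. A single cut therefore leaves one of the two markers in the same bin as its low plateau. By (11) and superadditivity, every bad region of either kind contributes at least $R/4$.

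If $y$ regions have no interior cut point, at most $y+r$ regions have two or more. The number of bad regions is then at least

$$\max(y,\ \kappa-y-r)\ge(\kappa-r)/2.$$

The loss of $\beta$ is at least $(\kappa-r)R/8$, and comparison with $4AH$ proves the lemma. □

To obtain the exact exponent, we must find a contested index when each word has only one index that is not hit.

**Lemma 8.** *Let $\mathcal A$ consist of all words over $\{0,\dots,h-1\}$, and let $\gamma:\mathcal A\to\{1,\dots,H\}$ be any map. There are words $a,a'$ and an index $i$ with $\gamma(a)=\gamma(a')=i$ and $(a_{i-1},a_i)=(a'_i,a'_{i-1})$.*

*Proof.* Call an ordered pair of distinct letters *$i$-free* if it is not $(a_{i-1},a_i)$ for any $a$ with $\gamma(a)=i$. Suppose the lemma fails. Then for each $i$, any two distinct letters form an $i$-free pair in at least one order.

Let $V_0$ be the whole alphabet. Let $V_i$ be the set of letters $y$ such that $(x,y)$ is $i$-free for some $x\in V_{i-1}$. Of any two letters in $V_{i-1}$, at least one belongs to $V_i$. Hence $|V_i|\ge|V_{i-1}|-1$, and $V_H$ is not empty. Tracing backwards gives a word $a$ whose $i$th pair is $i$-free for every $i$. This is impossible for $i=\gamma(a)$. □

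**Theorem 9.** *For each $h\ge2$ there is $c_h>0$ such that, for all $n\ge h$ and $K\ge h-1$, with $k=\lfloor K/(h-1)\rfloor$,*

$$c_h(\log n)^{1/(k+1)}\le\rho(n,h,K)\le600(\log2n)^{1/(k+1)}.$$

*Proof.* The upper bound is Theorem 4. For the lower bound, since $\rho\ge1$, we may assume that $n$ is large in terms of $h$. Take $A=h$, $\ell=k+1$ and all words. Then $\log N\ge(\log n)/h$ and $M\le\ell h^h$, so

$$R\ge\frac{(\log n)^{1/\ell}}{(\ell h^{h+1})^{1/\ell}}\ge\frac{(\log n)^{1/(k+1)}}{2h^{(h+1)/2}}.$$

It suffices to show $\rho\ge R/(32h^2)$, which is trivial if $R<2$. Let $R\ge2$. As $K/\ell<H$, each word $a$ has an index $\gamma(a)$ for which $(\gamma(a),j_a)$ is not hit. Lemma 8 provides a contested index, and Lemma 7 with $r=0$ gives the bound. □

At the price of a smaller exponent, the constant can be made independent of $h$. The bound then also survives a substantial number of extra bins.

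**Theorem 10.** *Let $n\ge12h$, $K\ge h-1$ and $k=\lfloor K/(h-1)\rfloor$. If $0<\alpha\le1$ and $0\le r\le(1-\alpha)(h-1)$, then*

$$\rho_r(n,h,K)\ge\frac\alpha{256}\Big(\log\Big\lfloor\frac n{4h}\Big\rfloor\Big)^{\alpha/(5(k+1))}.$$

*Proof.* Take $A=2$, the two alternating words, and $\ell=\lceil4(k+1)/\alpha\rceil\le5(k+1)/\alpha$. Then $M=2\ell$ and $N\ge\lfloor n/4h\rfloor\ge3$. Since $2\ell\le2^\ell$, we have $R\ge\frac12(\log N)^{1/\ell}$. It suffices to show $\rho_r\ge\alpha R/128$, which is trivial if $R<2$.

Let $R\ge2$. For each witness, at most $K/\ell<\alpha H/4$ of the pairs $(i,j_a)$ are hit. The two words have reversed pairs at every index. They therefore contest $\kappa\ge(1-\alpha/2)H$ indices, and $\kappa-r\ge\alpha H/2$. Apply Lemma 7. □

**Corollary 11.** *Fix $C>1$. For all sufficiently large $n$ and all $2\le h\le\sqrt n$, the least $K$ with $\rho(n,h,K)\le C$ has order $h\log\log n$, with constants depending only on $C$.*

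*Proof.* The upper bound is Theorem 5. If $\rho\le C$, then $K\ge h-1$, and Theorem 10 with $\alpha=1$ gives

$$k+1\ge\frac{\log\log\lfloor n/4h\rfloor}{5\log(256C)}.$$

Now use $K\ge k(h-1)$ and $n/h\ge\sqrt n$. □

## 4 Conclusions and future work

The cut points that are best for a parent state are in general not the best ones for it to propose. For fixed $h$, the individual optima lose a factor of order $\log n$. Displacing them towards the denser side reduces this to order $\sqrt{\log n}$, and $k$ proposals per cut point give the $(k+1)$th root of $\log n$, which no deterministic rule of our kind improves in order.

Extra bins are another remedy, with a sharp threshold. Doubling the number of final cut points gives ratio $2$ with the MMV rule, by Theorem 3(b). For $h\le\sqrt n$, multiplying that number by any fixed factor below two still leaves order $h\log\log n$ proposals necessary for a bounded ratio, by Theorem 10.

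These are worst-case statements. The hard instances have steep drops in density, so they do not conflict with the favourable Gaussian simulations of MMV. We have not tried to optimize the constants.

Three questions remain open. The first is the exact exponent when $h$ grows with $n$, since the constant in Theorem 9 deteriorates with $h$. The second is the optimal dependence on $\varepsilon$ in Theorem 5. The third is whether randomization, or knowledge of the probabilities $p(t)$, allows a better exponent; our lower bounds cover neither.

## References

Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y. (2012). Distributed learning, communication complexity and privacy. In *COLT*. arXiv:1204.3514.

Bellman, R. (1961). On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4(6):284.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3):329–375.

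Chaudhuri, K. and McGregor, A. (2008). Finding metric structure in information theoretic clustering. In *COLT*.

Friedman, N. and Goldszmidt, M. (1996). Discretizing continuous attributes while learning Bayesian networks. In *ICML*, pages 157–165.

Guha, S., Koudas, N., and Shim, K. (2006). Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31(1):396–438.

Indyk, P., Mahabadi, S., Mahdian, M., and Mirrokni, V. S. (2014). Composable core-sets for diversity and coverage maximization. In *PODS*.

Lucic, M., Bachem, O., and Krause, A. (2016). Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In *AISTATS*. arXiv:1508.05243.

Marella, D., Mezzini, M., and Vicard, P. (2015). Improving discretization exploiting dependence structure. Working Paper 199, Dipartimento di Economia, Università Roma Tre.

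Monti, S. and Cooper, G. F. (1998). A multivariate discretization method for learning Bayesian networks from mixed data. In *UAI*, pages 404–413.

Rosman, G., Volkov, M., Feldman, D., Fisher III, J. W., and Rus, D. (2014). Coresets for k-segmentation of streaming data. In *Advances in Neural Information Processing Systems 27*.

Tatti, N. (2019). Strongly polynomial efficient approximation scheme for segmentation. *Information Processing Letters*. arXiv:1805.11170.

Terzi, E. and Tsaparas, P. (2006). Efficient algorithms for sequence segmentation. In *SIAM International Conference on Data Mining*, pages 316–327.
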